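\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\Solve}{\mathit{Solve}}
\newcommand{\Exists}{\mathit{Exists}}
\newcommand{\false}{\mathbf{f}}
\newcommand{\true}{\mathbf{t}}
\newcommand{\suf}{\;\Rightarrow\;}
\newcommand{\Cplus}{\mathcal{C}+}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]
  {\par\noindent\textit{#1}.\hspace{3mm}}{\hfill$\Box$\par\medskip}

\title{\bf Safe Libraries of Causal Laws and Three-Valued Fluents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal laws that are harmless separately can, when combined, leave no
interpretation causally explained.  We consider finite libraries of modules,
where a module is a set of definite causal laws for one constant, and call a
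library \emph{safe} if this never happens, however copies of its modules are
wired together and whatever the inputs are.  For Boolean constants, safety
amounts to monotonicity, and a causally explained interpretation can then be
found in polynomial time.  We show that for constants with three values
safety is undecidable, and that every total NP search problem is
polynomial-time Turing equivalent to finding a causally explained
interpretation over some fixed safe library.  Thus three-valued constants
cannot in general be efficiently eliminated in favor of a safe Boolean
library, unless all problems in TFNP are solvable in polynomial time.  If
safety is not required, every problem in NP is Turing equivalent to the
consistency problem of a three-valued library.  With six values, the
undecidability theorem and the characterization of TFNP hold even when every
module is a structural equation.
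\end{abstract}

\section{Introduction}

Causal laws were introduced into theories of action in order to describe
indirect effects.  In the logic of McCain and Turner \cite{mcc97}, an
interpretation is acceptable, or ``causally explained,'' when the formulas
caused in it determine it uniquely.  Giunchiglia, Lee, Lifschitz and Turner
\cite{gllt} carried this logic over to multi-valued constants and based on it
the action language~$\Cplus$.  They identified Pednault's ADL \cite{ped94}
with a fragment of~$\Cplus$ that has no static laws, and they proved that
constants with finite domains can be replaced by Boolean constants.

Static laws come at a price, however.  In a consistent ADL description, an
action whose precondition holds always has a result, and the result is easy
to compute.  A static law that is meant to produce an indirect effect may
instead act as a qualification, in the sense of \cite{lin94}, and make an
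action impossible.  The laws
\begin{equation}
p=\true\suf c=\false\,,\qquad p=\false\suf c=\true\,,
\label{eq:not}
\end{equation}
for instance, are harmless by themselves, but three copies of them connected
in a ring admit no causally explained interpretation.  Someone who builds and
elaborates descriptions from a stock of reusable laws would like to know that
such a conflict cannot arise, however the laws are connected.  We call a
stock with this property a \emph{safe library}.  Which libraries are safe,
and how difficult is it to compute with them?  For Boolean constants both
questions have simple answers, and the elimination methods of \cite{gllt} may
suggest that the multi-valued case is similar.

In this paper we show that one additional value changes the answers
completely.  Safety of three-valued libraries is undecidable.  The problems
of finding a causally explained interpretation over a fixed safe three-valued
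library are, up to polynomial-time Turing equivalence, \emph{exactly} the
problems in TFNP, the class of total NP search problems \cite{meg91}.  So
one library is safe because of Sperner's lemma, another because of the
pigeonhole principle, and a third because integers have prime factorizations;
computing indirect effects in each is just as hard as the corresponding
search problem.  With six values these two theorems hold for systems of
equations $c_i=f_i(c_{i_1},\dots,c_{i_k})$ over a fixed finite set of
operations.  We also show that the consistency problems of arbitrary
three-valued libraries represent all polynomial-time Turing degrees in NP.

The closest earlier work comes from several areas.  Papadimitriou and
Yannakakis \cite{pap97} relate the guaranteed existence of fixpoints of
Datalog programs with negation to the absence of odd cycles, and they prove
it undecidable whether a program has a fixpoint on every database.  A Datalog
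program controls, through its variables, how its ground rules are connected;
a library has no such control.  Kosub \cite{kos08} shows that the existence
of fixed points in Boolean networks, with functions given by tables and taken
from a fixed class closed under composition, is either in P or NP-complete.
The problem Pure-Circuit \cite{del22} is defined by a particular set of
three-valued gates, one of them with two outputs, and is complete for the
subclass PPAD of TFNP.  Families of problems to which every problem in TFNP
can be reduced were obtained by Pudl\'ak \cite{pud15} from Herbrand's theorem
and by Larrauri \cite{lar25}, along with undecidability results, from promise
constraint satisfaction with target domains of unbounded size.  Here we get
reductions in both directions, with no promise on the instances, and for the
least possible number of values.  Our proof uses two familiar ideas.  One is
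to assign truth values to ground terms that record a computation, as in
\cite{pud15}.  The other is to accept every malformed encoding, as is usual
in proofs that universality is undecidable; see \cite{ana05} for automata on
acyclic graphs.  The main task is to make every wiring error yield a causally
explained interpretation when each constant has only three values and
feedback is unrestricted.

Section~\ref{sec:lib} defines libraries, relates them to $\Cplus$ and ADL,
and settles the Boolean case.  Section~\ref{sec:three} states the main
theorem and derives its consequences.  The proof occupies the next two
sections: Section~\ref{sec:relays} introduces modules that take advantage of
wiring errors, and Section~\ref{sec:embed} uses them to represent an
arbitrary search problem.  Finally, Section~\ref{sec:fun} shows how to
replace modules with functions by doubling the number of values.

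\section{Libraries of Causal Laws}\label{sec:lib}

\subsection{Syntax}

All constants will have the same finite domain $\Dom$, with at least two
elements.  An {\sl atom} has the form $c=v$, where $c$ is a constant and
$v\in\Dom$, and {\sl formulas} are built from atoms by propositional
connectives.  A {\sl definite causal theory} is here a finite set of laws
$F\suf G$ in which $F$ is a formula and the consequent $G$ is an atom
or~$\bot$.

A {\sl module} is a definite causal theory with constants $c,p_1,\dots,p_k$
such that no $p_i$ occurs in a consequent.  We call $c$ its {\sl output} and
$p_1,\dots,p_k$ its {\sl ports}.  For instance, (\ref{eq:not}) is a module
with one port.  A {\sl library} is a finite set of modules.

A {\sl network} over a library $L$ is a finite set of constants, called
{\sl nodes}, some of which are designated as {\sl inputs}.  To every other
node~$z$ it assigns a module from~$L$ and, for each port of that module, a
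node, called the {\sl source} of~$z$ at that port.  Cycles are permitted,
a node can be its own source, and several ports can have the same source.
An {\sl instance} is a network together with a value for each input.

\subsection{Semantics}

For an interpretation $I$, that is, a function from constants to $\Dom$, let
$T^I$ be the set of consequents of those laws of $T$ whose antecedents hold
in~$I$.  Interpretation $I$ is {\sl causally explained} if it is the only
model of~$T^I$.  For definite theories this means that $T^I$ is the set of
atoms true in~$I$ \cite{gllt}.

The causal theory of a network contains, for each noninput node $z$, the laws
of its module with $z$ substituted for the output and the sources of~$z$ for
the ports.  For each input $z$ it contains the laws $z=v\suf z=v$
($v\in\Dom$).  A {\sl solution} of an instance is a causally explained
interpretation of this theory that gives the inputs their prescribed values.

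Solutions can be described node by node.  Say that a module $M$
{\sl allows} $v$ at $\bar v=(v_1,\dots,v_k)$ if $M^J=\{c=v\}$ for the
interpretation $J$ that maps $c$ to $v$ and each $p_i$ to~$v_i$.  By
$M(\bar v)$ we denote the set of values allowed at~$\bar v$.  An
interpretation with the prescribed input values is then a solution iff the
value of every noninput node is allowed at the values of its sources.  Any
function $M$ from $\Dom^k$ to subsets of $\Dom$ is represented by a module,
namely
\begin{equation}
c=v\wedge p_1=v_1\wedge\dots\wedge p_k=v_k\suf c=v
\qquad(\bar v\in\Dom^k,\ v\in M(\bar v))\,.
\label{eq:table}
\end{equation}
We will therefore specify modules by saying which values they allow.

A library $L$ is {\sl safe} if every instance over $L$ has a solution.  For a
fixed $L$, by $\Exists(L)$ we denote the problem of deciding whether a given
instance has a solution.  If $L$ is safe, $\Solve(L)$ is the problem of
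finding one.

As an example, the library consisting of (\ref{eq:not}) is not safe.  Its
analogue for $\Dom=\{-1,0,1\}$, with the laws $p=v\suf c=-v$, is safe: give
the value~$0$ to the nodes that lie on cycles, and compute the remaining
values from these and from the inputs.

\subsection{Relation to $\Cplus$ and ADL}

Think of the nodes of a network as fluents.  Let the inputs be governed by
the $\Cplus$ counterpart, defined in \cite{gllt}, of consistent ADL
preconditions and update conditions, and turn every law $F\suf G$ of a
noninput node into the static law $\mathbf{caused}\ G\ \mathbf{if}\ F$.  The
description obtained in this way is definite, and the two parts of it cause
values of different fluents.  So if the precondition of an action holds in a
state, the possible results of the action are the solutions of the instance
whose input values are given by the ADL updates.

Safety thus guarantees that indirect effects never make an action
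nonexecutable, and $\Solve(L)$ is the problem of computing a successor state.
If modules are written in the form (\ref{eq:table}) then every interpretation
is a state, so that every instance arises in this way, from an action without
direct effects.

\subsection{Boolean Libraries}

Let $\Dom=\{\false,\true\}$, with $\false<\true$.  A {\sl selection} of a
module $M$ is a function $g$ such that $g(\bar v)\in M(\bar v)$ for
all~$\bar v$.  The following observation is elementary.

\begin{prop}\label{prop:bool}
A Boolean library $L$ is safe iff each of its modules has a monotone
selection.  In this case $\Solve(L)$ is solvable in polynomial time.
\end{prop}

\begin{proof}
Given monotone selections, start with $\false$ at all noninput nodes and
apply the selections repeatedly.  Values can only increase, so a solution is
reached in at most as many rounds as there are nodes.

Now let $L$ be safe and $M\in L$.  No set $M(\bar v)$ is empty, because all
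sources of a node can be inputs.  Let $g(\bar v)=\true$ iff
$M(\bar u)=\{\true\}$ for some $\bar u\le\bar v$.  This function is monotone.
If it is not a selection, there are $\bar u\le\bar v$ with
$M(\bar u)=\{\true\}$ and $M(\bar v)=\{\false\}$.  Take one node $z$ with
module~$M$.  At the ports where $\bar u$ and $\bar v$ agree, let the source be
an input with the common value, and at the others let it be~$z$.  Neither
value of $z$ gives a solution.
\end{proof}

\section{Three-Valued Libraries}\label{sec:three}

\subsection{The Main Theorem}

A {\sl search problem} is a polynomial-time decidable relation $R(x,w)$ on
bit strings such that the length of $w$ is bounded by a polynomial in the
length of~$x$.  We assume that it is presented by a program along with both
polynomial bounds.  If $R(x,w)$ holds then $w$ is a {\sl witness} for~$x$.
The problem is {\sl total} if every string has a witness, and TFNP is the
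class of total search problems.  Two problems will be called
{\sl equivalent} if each is polynomial-time Turing reducible to the other.

\begin{prop}\label{prop:main}
From any search problem $R$ one can effectively construct a library $L_R$
with $|\Dom|=3$ that has the following properties.
\begin{enumerate}
\item[(i)] From a string $x$ one can compute in polynomial time a network
$N_x$ over $L_R$, without inputs, that has a solution iff $x$ has a witness.
A witness can be computed from any solution in polynomial time.
\item[(ii)] From an arbitrary instance over $L_R$ one can compute in
polynomial time nonempty finite sets $S_1,\dots,S_t$ of strings $(t\ge0)$
such that the instance has a solution iff every $S_j$ contains a string that
has a witness.  Given one such string from each $S_j$, with a witness, a
solution can be computed in polynomial time.
\end{enumerate}
In particular, $L_R$ is safe iff $R$ is total.
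\end{prop}

The proof is given in Sections~\ref{sec:relays} and~\ref{sec:embed}.  The
number of modules in $L_R$ and the number of their ports depend on~$R$.

\subsection{Consequences}

\begin{prop}\label{prop:undec}
Safety of three-valued libraries is undecidable.  More precisely, it is
$\Pi^0_1$-complete.
\end{prop}

\begin{proof}
Whether a given instance has a solution is decidable, so safety is in
$\Pi^0_1$.  Given a Turing machine, let $R(x,w)$ say that $w$ is empty and
the machine, started on the empty tape, does not halt within $|x|$ steps.
Then $L_R$ is safe iff the machine never halts.
\end{proof}

Consequently, every recursively enumerable sufficient condition for safety
misses some safe three-valued library.

\begin{prop}\label{prop:tfnp}
For every safe library $L$, $\Solve(L)$ belongs to {\rm TFNP}.  Conversely,
every problem in {\rm TFNP} is equivalent to $\Solve(L)$ for some safe
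three-valued library~$L$.
\end{prop}

\begin{proof}
Solutions can be checked node by node, which gives the first claim.  For the
second take $L=L_R$, and in part~(ii) of Proposition~\ref{prop:main} ask for
a witness for the first string in each~$S_j$.
\end{proof}

The elimination methods of \cite{gllt} replace a three-valued constant by a
group of three Boolean constants.  They preserve the solutions of a given
network, but they give no guarantee if members of different groups are wired
independently.  By Propositions~\ref{prop:bool} and~\ref{prop:tfnp}, no
efficient method is likely to restore the guarantee:

\begin{prop}\label{prop:elim}
Unless every problem in {\rm TFNP} is solvable in polynomial time, there is a
safe three-valued library $L$ such that $\Solve(L)$ is not polynomial-time
Turing reducible to $\Solve(L')$ for any safe Boolean library~$L'$.
\end{prop}

If a node could be subjected to any number of modules, $\Exists(L)$ would be
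a constraint satisfaction problem with a fixed finite template, and so would
be in P or NP-complete \cite{bul17,zhu20}.  With one module per node the
situation is different.

\begin{prop}\label{prop:np}
Every problem in {\rm NP} is equivalent to $\Exists(L)$ for some three-valued
library~$L$.  If ${\rm P}\ne{\rm NP}$, there is a three-valued library $L$
for which $\Exists(L)$ is neither in {\rm P} nor {\rm NP}-complete.
\end{prop}

\begin{proof}
A set in NP consists of the strings that have a witness for some~$R$; take
$L=L_R$.  By Ladner's theorem \cite{lad75}, if ${\rm P}\ne{\rm NP}$ then some
set in ${\rm NP}\setminus{\rm P}$ is not NP-hard under polynomial-time Turing
reductions.
\end{proof}

\section{Relays and Inverters}\label{sec:relays}

In this section and the next, $\Dom=\{-1,0,1\}$.  The library $L_R$ will
consist of modules of two special kinds.  We show here that their networks
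are easy to solve, except for the parts that pass certain tests on the
wiring.

\subsection{Two Kinds of Modules}

The output and every port of a module will have a {\sl sign}
$\sigma\in\{1,-1\}$.  An output or port of sign $\sigma$ is {\sl off} if its
value is $\sigma$, {\sl plain} if its value is $0$, and {\sl marked} if its
value is~$-\sigma$.  It is {\sl on} if it is plain or marked.  These terms
are applied to a noninput node according to the sign of its output.

A module of either kind has at least one port, and it has a set of pairs of
ports, called {\sl tests}.  A test {\sl fires} if both its ports are marked.

In a {\sl relay}, some ports are designated as {\sl parent ports}.  A relay
may also have one {\sl trigger port}, which comes with a {\sl condition}: a
Boolean combination of statements of the form ``port $p$ is marked.''  A
relay allows its output to be
\begin{itemize}
\item off, iff some port is off or some test fires;
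\item plain, iff some port is on;
\item marked, iff some port is on, no parent port is marked, and, in case
there is a trigger port and it is marked, the condition holds.
\end{itemize}

An {\sl inverter} has a positive output and two designated {\sl goal ports}.
It allows its output to be
\begin{itemize}
\item off, iff some port is on;
\item plain, and also marked, iff some port is off, or some test fires, or
both goal ports are marked.
\end{itemize}

Consider a network over a fixed library of relays and inverters.  We call its
noninput nodes relays or inverters according to their modules.  A relay
{\sl follows} one of its ports if it is off when that port is off and plain
when that port is on.  An inverter {\sl follows} a port if it is plain when
the port is off and off when the port is on.  Notice that \emph{a node that
follows a port has an allowed value, whatever the values at its other ports
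are.}

\subsection{Blocks}

Draw an arrow, for each port, from a node to its source at that port.  A
{\sl block} is a strongly connected component that is not an input and that
no arrow leaves.  A block is itself a network without inputs, and it contains
a cycle.

\begin{lemma}\label{l:blocks}
An instance has a solution iff each of its blocks does.  Solutions of the
blocks can be extended to a solution of the instance in polynomial time.
\end{lemma}

\begin{proof}
A solution of the instance restricts to a solution of each block.
Conversely, every node has a path to an input or to a block.  Treat the
remaining nodes in the order of their distance from the inputs and blocks,
and let each follow the first arrow of a shortest path.
\end{proof}

An arrow in a block {\sl matches} if the port and the source have the same
sign.  A block is {\sl regular} if all its arrows match and every simple
cycle in it contains an odd number of inverters.  In a regular block there is
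no cycle consisting of relays.  In particular, no relay is its own source,
and there is at least one inverter.

We will use the theorem of Robertson, Seymour and Thomas \cite{rst99} that
one can decide in polynomial time whether a directed graph has a simple
directed cycle of even length.

\begin{lemma}\label{l:regular}
In polynomial time one can either find a solution of a given block or
establish that it is regular.
\end{lemma}

\begin{proof}
To solve a block it is enough to find a simple cycle, and values on it, such
that every node of the cycle follows its arrow on the cycle.  The other nodes
can then follow shortest paths to the cycle.

Suppose that an arrow from $z$ to $y$ does not match.  If $y$ is off then the
port is marked, and if $y$ is plain then the port is plain; in both cases the
port is on.  Take a simple cycle through this arrow.  Give $z$ the value that
it has when it follows a port that is on.  Go around the cycle against the
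arrows, and let each of the other nodes follow its arrow on the cycle.  Since
$y$ ends up off or plain, $z$ follows its arrow as well.

Suppose that all arrows match and some simple cycle has an even number of
inverters.  Make one node of the cycle plain and proceed as before.  Off and
plain are interchanged at the inverters only, so the first node follows its
arrow too.

To look for such a cycle, replace every arrow that leaves a relay by a path
of length~2, and every arrow that leaves an inverter by a path of length~3,
and apply \cite{rst99}.  If an even cycle exists, it can be found by deleting
edges for as long as one remains.
\end{proof}

\subsection{Tests and Goals}

Consider a regular block.  The {\sl parents} of a relay are its sources at
parent ports, and its {\sl trigger} is its source at the trigger port, if
any.  Inverters have no parents and no triggers.  Two nodes are
{\sl adjacent} if one is a parent or the trigger of the other.  No node is
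adjacent to itself.

A set $U$ of nodes is {\sl legal} if, for every relay $z\in U$,
\begin{itemize}
\item no parent of $z$ is in $U$, and
\item if $z$ has a trigger in $U$, then the condition of $z$ holds when the
marked ports are those with sources in~$U$.
\end{itemize}
Since all arrows match, the set of marked nodes of any solution is legal.

The {\sl span} of an inverter $z$ is the least set that contains the sources
of $z$, and contains every relay all of whose sources it contains.

\begin{lemma}\label{l:mark}
Given a regular block, a node $z$ and a legal set $U$, a solution of the
block can be computed in polynomial time in each of the following cases:
\begin{enumerate}
\item[(a)] $U$ consists of the sources of $z$ at the two ports of one of its
tests;
\item[(b)] $z$ is an inverter, and $U$ is a subset of its span that contains
its sources at both goal ports.
\end{enumerate}
\end{lemma}

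\begin{proof}
Make $z$ off if it is a relay, and plain if it is an inverter.  Let every
other node follow the first arrow of a shortest path to~$z$.  All nodes other
than $z$ now have allowed values.  If some source of $z$ is off then the
value of $z$ is allowed too, and we are done.

Otherwise all sources of $z$ are plain.  In case~(b) it follows that the
whole span of $z$ is plain, because every relay follows one of its ports.  So
in both cases all nodes of $U$ are plain.  Change them to marked.  No port
changes from on to off or conversely, so every node outside $U\cup\{z\}$
still follows a port.  A relay in $U$ is different from~$z$, since it was
plain; it has a port that is on, and it can be marked because $U$ is legal.
An inverter in $U\setminus\{z\}$ has a port that is off, so it can be marked
as well.  Finally, the value of $z$ is allowed because a test of $z$ fires or
both its goal ports are marked.
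\end{proof}

A regular block is {\sl well formed} if, for every node and every test of its
module, the sources at the two ports of the test are adjacent.

\begin{lemma}\label{l:wf}
In polynomial time one can either find a solution of a given block or
establish that it is well formed.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:regular} we can assume that the block is regular.  Suppose
that the sources $y,y'$ at the ports of some test are not adjacent; they may
be equal.  No member of $\{y,y'\}$ has a parent or a trigger in this set, so
the set is legal, and Lemma~\ref{l:mark}(a) applies.
\end{proof}

\section{Embedding Search Problems in Libraries}\label{sec:embed}

Fix a search problem $R$.  We will choose tests so that every inverter in a
well-formed block is attached to the record of a computation.

\subsection{List Machines}\label{sec:machine}

The Cook--Levin construction gives a polynomial-time computable set $\psi_x$
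of three-literal clauses, with variables numbered $0,\dots,n$ for some $n$
depending on~$x$, such that a witness for $x$ can be converted in polynomial
time into an assignment satisfying $\psi_x$, and conversely.

{\sl Lists} are ground terms built from the constant $\nil$ and the unary
symbols $\mathit{zero}$ and $\mathit{one}$.  We identify them with bit
strings.  A {\sl list machine} has finitely many states and $r$ registers,
each holding a list.  It has finitely many instructions
\begin{equation}
q(l_1,\dots,l_r)\longrightarrow q'(t_1,\dots,t_r)\,,
\label{eq:instr}
\end{equation}
where $q,q'$ are states and $l_i,t_i$ are list terms with variables.  No
variable is repeated on the left-hand side, every variable of the right-hand
side occurs on the left, and no two left-hand sides have a common instance.
The initial state $q_{\rm start}$ does not occur on right-hand sides, and
the final state $q_{\rm halt}$ does not occur on left-hand sides.  Some
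states other than $q_{\rm start}$ are {\sl printing} states, and each of them
carries three polarities.  In a printing state, the machine prints the clause
with these polarities whose variable numbers are the lengths of the lists in
registers 1, 2 and~3.

Two registers can simulate the tape of a Turing machine.  So we can
effectively construct a list machine that, started in
$q_{\rm start}(x,\nil,\dots,\nil)$, prints the clauses of $\psi_x$ and
reaches $q_{\rm halt}$ in polynomially many steps.  We arrange its work as
follows.  It first computes $\psi_x$ in registers $5,\dots,r$ and builds a
list of length~$n$.  It copies that list to registers $1,\dots,4$.  Then, to
load a variable number $j$ into one of the first three registers, it copies
register~4 there and removes $n-j$ symbols.  Thus every computation has the
following property.
\begin{enumerate}
\item[($*$)] Before anything is printed, an instruction is executed in which
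$t_1,\dots,t_4$ are the same variable.  In every instruction executed later,
each of $t_1,\dots,t_4$ is a variable occurring in $l_1,\dots,l_4$.
\end{enumerate}

To record computations, we treat each state as a function symbol with $r+1$
arguments, the last of which holds the preceding configuration.  By
{\sl symbols} we mean the states and the three list symbols.  The
{\sl patterns} are the terms
$$
\nil,\qquad \mathit{zero}(X),\qquad \mathit{one}(X),\qquad
q_{\rm start}(X,\nil,\dots,\nil)
$$
and, for every instruction (\ref{eq:instr}), the term
\begin{equation}
q'(t_1,\dots,t_r,\,q(l_1,\dots,l_r,Y))\,,
\label{eq:step}
\end{equation}
where $Y$ is a new variable.  A {\sl typing} of a pattern assigns a state to
$Y$, if it occurs, and a list symbol to each of the other variables.

\subsection{The Library}

The {\sl types} are the symbols and the {\sl link types} $i'$ and $i''$ for
$1\le i\le r+1$.  We number the types $4,\dots,m-1$, for a suitable $m$, and
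identify a type with its number when we use it as a subscript.

The modules share a supply of {\sl frame ports}: positive ports
$k_1,\dots,k_m$ and negative ports $a_3,\dots,a_m$.  The {\sl frame tests}
are
\begin{equation}
\{k_i,k_j\}\quad(i\ne j)\,,\qquad
\{a_i,a_j\}\quad(i\ne j)\,,\qquad
\{a_i,k_j\}\quad(j\le i)\,.
\label{eq:frame}
\end{equation}
A module has every frame test both of whose ports it has.  A module with all
frame ports may also have {\sl data ports}.  A data port $p$ is negative, has
a declared type $\tau$, and always comes with the tests
\begin{equation}
\{p,k_\tau\}\,,\qquad \{p,a_i\}\quad(3\le i\le m)\,.
\label{eq:data}
\end{equation}
Intuitively, the sources at $k_1,\dots,k_m$ serve as names for types, and a
node displays its type by being adjacent to its name.  The sources at
$a_3,\dots,a_m$ prevent different nodes from listing the names in different
orders.

The library $L_R$ consists of the following modules.  They have no ports,
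parent ports, triggers or tests besides those mentioned.
\begin{itemize}
\item The {\sl key} is a positive relay with $m-1$ positive ports, all of
them parent ports.  These are not frame ports, and there are no tests.
\item For $3\le i\le m$, the {\sl anchor of level $i$} is a negative relay
with the ports $k_1,\dots,k_m$ and $a_{i+1},\dots,a_m$.  Its parent ports are
$k_1,\dots,k_i$ and $a_{i+1},\dots,a_m$.
\item The only inverter has all frame ports and one data port $h$, of type
$q_{\rm halt}$.  Its goal ports are $h$ and~$k_m$.
\item The remaining modules are {\sl typed relays}.  A typed relay of type
$\tau$ is negative and has all frame ports, of which $k_\tau$ and
$a_3,\dots,a_m$ are parent ports.  It also has the data ports listed below.
\end{itemize}

There are three groups of typed relays.  First, for every $i$ and every
symbol $f$, there is a relay of type $i'$ with one data port, which is a
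parent port of type~$f$.  Second, for every $i$ there is a relay of type
$i''$ with one data port, which is a parent port of type~$i'$.

Third, for every pattern $P$ and every typing of $P$ there is a relay whose
type is the leading symbol of~$P$.  It has one data port for each variable of
$P$, shared by all occurrences of that variable, with the type given by the
typing.  It has one data port for each occurrence of a proper subterm that is
not a variable, with the leading symbol of that subterm as its type.
Furthermore, consider any occurrence $s$ of a subterm that is not a variable,
including $P$ itself, and any argument position $i$ of~$s$.  Let $p'$ be the
port of the $i$-th argument of~$s$.  We add two data ports $e''$ and $e'$, of
types $i''$ and $i'$, and the tests
\begin{equation}
\{p,e''\}\,,\qquad\{e'',e'\}\,,\qquad\{e',p'\}\,,
\label{eq:link}
\end{equation}
where $p$ is the port of~$s$.  If $s$ is $P$ itself, we omit the first of
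these tests and make $e''$ a parent port instead.

A relay for a pattern of the form (\ref{eq:step}) has the trigger port~$k_m$.
Its condition says that the port of the last argument of the pattern is
marked.  If $q'$ is a printing state, the condition also says that the clause
with the polarities of $q'$ is true at the ports of $t_1,t_2,t_3$, where a
port counts as true iff it is marked.

\subsection{The Structure of Well-Formed Blocks}

We write $z[p]$ for the source of node $z$ at port~$p$.

\begin{lemma}\label{l:frame}
In a well-formed block over $L_R$, the following hold for every node~$z$.
\begin{enumerate}
\item[(a)] If $z$ has the port $a_i$, then $z[a_i]$ is an anchor of level
$i$, and the positive nodes adjacent to it are exactly
$z[k_1],\dots,z[k_i]$.
\item[(b)] If $z$ has a data port $p$ of type $\tau$, then $y=z[p]$ is a
typed relay of type~$\tau$.  The nodes $y$ and $z$ have the same set of
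sources at frame ports, and $y[k_i]=z[k_i]$ for $4\le i\le m$.
\item[(c)] Of the two sources at any test of $z$, one is a parent of the
other.
\end{enumerate}
\end{lemma}

\begin{proof}
The positive nodes are keys and inverters, and they have no negative parents
and no triggers.  So the positive nodes adjacent to a negative node are among
its own parents and trigger.  There are at most $i$ of them for an anchor of
level~$i$, and at most two for a typed relay.  Notice also that the sources
of a node at $k_1,\dots,k_m$ are pairwise adjacent, and hence distinct.

(a) The node $z[a_i]$ is negative, and by (\ref{eq:frame}) it is adjacent to
$i\ge3$ distinct positive nodes.  So it is an anchor of level at least~$i$.
This applies in particular when $z$ is an anchor.  Consequently every
negative parent of an anchor is an anchor of a higher level, and adjacent
anchors have different levels.  The anchor ports of $z$ are
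$a_j,\dots,a_m$ for some~$j$, and the sources at these ports are pairwise
adjacent.  Their levels are therefore distinct.  As they do not exceed~$m$,
the level of $z[a_i]$ is exactly $i$, by downward induction on~$i$.  The
second claim follows by counting.

(b) By (\ref{eq:data}) and (a), the negative node $y$ is adjacent to anchors
of all levels.  So it is not an anchor, and must be a typed relay.  This
argument shows that all sources at data ports in the block are typed relays.
A typed relay is not a parent of an anchor, so each $z[a_i]$ is a parent
of~$y$.  Being an anchor, it is a source of $y$ at an anchor port, and by~(a)
that port is~$a_i$.  Thus $y[a_i]=z[a_i]$ for all~$i$.  By (a) again,
$$
\{y[k_1],\dots,y[k_i]\}=\{z[k_1],\dots,z[k_i]\}\qquad(3\le i\le m)\,,
$$
which gives the claims about frame ports.  If $\tau'$ is the type of $y$,
then the positive nodes adjacent to $y$ are among $z[k_{\tau'}]$ and
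$z[k_m]$.  By (\ref{eq:data}) they include $z[k_\tau]$.  Since $\tau<m$, it
follows that $\tau'=\tau$.

(c) The two sources are adjacent.  If neither is a parent of the other, they
are a typed relay $y$ and its trigger $y[k_m]$.  By (a), the only tests that
involve a typed relay and a positive node are the tests $\{p,k_\tau\}$.  But
there $z[k_\tau]\ne z[k_m]=y[k_m]$, by~(b).
\end{proof}

Call a typed relay a {\sl symbol node} if its type is a symbol.  By
Lemma~\ref{l:frame}(b), the typed parents of a symbol node are one node of
type $i''$ for each argument position $i$ of the symbol.  A node of type
$i''$ has one typed parent, of type~$i'$, and a node of type $i'$ has one
typed parent, a symbol node.  The symbol node reached from a symbol node $y$
in these three steps is the {\sl $i$-th argument} of~$y$.  Since relays form
no cycles, each symbol node {\sl denotes} a ground term: its type, applied to
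the terms denoted by its arguments.

\begin{lemma}\label{l:run}
For every inverter $z$ in a well-formed block over $L_R$ one can find in
polynomial time a string $x(z)$ and symbol nodes $y_0,\dots,y_\ell=z[h]$ such
that
\begin{enumerate}
\item[(a)] $y_{j-1}$ is the last argument of $y_j$ for $1\le j\le\ell$;
\item[(b)] the types of $y_0,\dots,y_\ell$, with the terms denoted by their
first $r$ arguments, form the computation of the list machine on $x(z)$;
\item[(c)] among the first three arguments of the nodes $y_j$ whose types are
printing states, any two that denote lists of the same length are the same
node.
\end{enumerate}
\end{lemma}

\begin{proof}
In each of the three tests (\ref{eq:link}), one source is a parent of the
other, and their types permit only the second to be a parent of the first.
So the source at $p'$ is the $i$-th argument of the source at~$p$, or of the
node itself when $s$ is the whole pattern.  Hence every symbol node denotes
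an instance of its pattern, and all occurrences of a variable of the pattern
are represented by the same node.  It follows by induction that nodes whose
types are list symbols denote lists.

A node whose type is a state other than $q_{\rm start}$ has a pattern
(\ref{eq:step}).  The configuration that it holds is thus obtained by one
instruction from the configuration held by its last argument.  Start at
$z[h]$, which has type $q_{\rm halt}$, and pass to last arguments.  We must
reach a node of type $q_{\rm start}$, and it holds a configuration
$q_{\rm start}(x,\nil,\dots,\nil)$.  Let $x(z)=x$.  Since the machine is
deterministic, we get (a) and~(b).

By ($*$), there is a node $y$ that is each of the first four arguments of
some $y_j$ preceding all printing nodes, and the first four arguments of the
later nodes are reached from $y$ by passing to arguments.  The nodes
reachable from $y$ in this way form a path and denote lists of different
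lengths.  This proves~(c).
\end{proof}

By Lemma~\ref{l:run}(c), each variable that occurs in $\psi_{x(z)}$ is
represented, as an argument of the printing nodes, by exactly one node.  We
call it the {\sl node of that variable}.

\begin{lemma}\label{l:solve}
A well-formed block over $L_R$ has a solution iff $x(z)$ has a witness for
some inverter $z$ in it.  A solution can be computed in polynomial time from
such an inverter and a witness, and conversely.
\end{lemma}

\begin{proof}
(Right-to-left)  Convert the witness into an assignment that satisfies
$\psi_{x(z)}$.  Let $U$ consist of $z[k_m]$, the nodes $y_0,\dots,y_\ell$,
and the nodes of the true variables.  All members of $U$ except $z[k_m]$ are
symbol nodes reachable from $z$ through data ports.  By
Lemma~\ref{l:frame}(b), every node reachable in this way has the same set of
frame sources as~$z$, and the same sources at $k_4,\dots,k_m$.  Since relays
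form no cycles, it follows by induction that all these nodes belong to the
span of~$z$.  So $U$ is a subset of the span.

The parents of a symbol node in $U$ are anchors, nodes of link types, and a
node $z[k_\tau]$ with $\tau<m$.  The parents of $z[k_m]$, if any, are
positive nodes other than $z[k_m]$.  Thus no member of $U$ has a parent
in~$U$.  The only members of $U$ with conditions are $y_1,\dots,y_\ell$.  The
condition of $y_j$ holds because $y_{j-1}\in U$ and the assignment satisfies
every printed clause.  So $U$ is legal, and Lemma~\ref{l:mark}(b) applies.

(Left-to-right)  Take a solution.  Its marked nodes form a legal set, so by
Lemma~\ref{l:frame}(c) no test fires.  Suppose that no inverter has both goal
ports marked.  By the definition of allowed values, every relay that is on
has a source that is on, and every relay that is off has a source that is
off.  Every inverter that is on has a source that is off, and every inverter
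that is off has a source that is on.  Choose one such source for each node.
The chosen arrows contain a simple cycle, and that cycle has an even number
of inverters, contrary to regularity.

Hence $z[h]$ and $z[k_m]$ are marked for some inverter~$z$.  By
Lemma~\ref{l:frame}(b), $z[k_m]$ is the trigger of each of
$y_1,\dots,y_\ell$.  By downward induction on $j$, all these nodes are marked
and their conditions hold.  Make a variable true iff its node is marked.
This assignment satisfies $\psi_{x(z)}$, and it can be converted into a
witness.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) The network $N_x$ has one inverter~$z$.  We create its relays one at a
time, so that the sources of each are $z$ or earlier relays.  First create
keys $\kappa_1,\dots,\kappa_m$.  All sources of $\kappa_1$ are~$z$, and for
$j>1$ the sources of $\kappa_j$ are $\kappa_1,\dots,\kappa_{j-1}$, with
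repetitions.  Next create anchors $\alpha_m,\dots,\alpha_3$, where $\alpha_i$
has level~$i$.  Throughout $N_x$, the source at any port $k_i$ is $\kappa_i$,
and the source at any port $a_i$ is~$\alpha_i$.

Now follow the computation on~$x$.  Create symbol nodes for the lists in the
initial configuration and for that configuration itself.  For each step,
create nodes for the subterms of $t_1,\dots,t_r$ that are not variables, from
the inside out, and then a node for the pattern (\ref{eq:step}), with the
node of the preceding configuration as its last argument.  Each variable of
the pattern occurs exactly once in $q(l_1,\dots,l_r,Y)$, and so determines an
existing node; we use the typing given by the types of these nodes.  Just
before a symbol node is created, create nodes of types $i'$ and $i''$ that
lead to its intended $i$-th argument, for each~$i$.  The sources at its data
ports are the nodes of the corresponding subterms and the link nodes between
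them.  Finally, let $z[h]$ be the node of the last configuration.

This takes polynomial time.  Every node is reachable from $z$ and has a path
to~$z$, all arrows match, and every cycle passes through~$z$.  So $N_x$ is a
regular block.  By construction, the sources at all tests
(\ref{eq:frame})--(\ref{eq:link}) are adjacent, and $x(z)=x$.  It remains to
apply Lemma~\ref{l:solve}.

(ii) Find the blocks of the instance and apply Lemma~\ref{l:wf} to each.  The
blocks that remain unsolved are well formed.  For the $j$-th of them, let
$S_j$ be the set of strings $x(z)$ for all its inverters~$z$.  This set is
nonempty, because a regular block contains an inverter.  The assertion
follows from Lemmas~\ref{l:blocks} and~\ref{l:solve}.
\end{proof}

The construction has a game-theoretic reading.  Every module of $L_R$ always
allows some value.  Regard the nodes of a network without inputs as players,
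and pay a player 1 if her value is allowed and 0 otherwise.  If no node is
its own source, as is the case in~$N_x$, the solutions are the pure Nash
equilibria.  So it is undecidable whether a finite set of payoff functions
for three strategies guarantees a pure equilibrium on every such network,
where one neighbor may occupy several argument places.

\section{Replacing Modules with Functions}\label{sec:fun}

A module is {\sl functional} if it always allows exactly one value.  It then
represents a structural equation $c=f(p_1,\dots,p_k)$, and can be written
without the output in the antecedents:
$$
p_1=v_1\wedge\dots\wedge p_k=v_k\suf c=f(\bar v)\qquad(\bar v\in\Dom^k)\,.
$$
Relays and inverters are not functional, but their choices can be eliminated
at the cost of one extra bit.

For a module $M$ over $\Dom$ with ports $p_1,\dots,p_k$, let $M^*$ be the
functional module over $\Dom\times\{0,1\}$ that has an additional port $p_0$
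and represents the function
$$
f\bigl((v_0,b_0),(v_1,b_1),\dots,(v_k,b_k)\bigr)=
\begin{cases}
(v_0,0), & \text{if } v_0\in M(v_1,\dots,v_k),\\
(v_0,1-b_0), & \text{otherwise.}
\end{cases}
$$
For a library $L$, let $L^*=\{M^*:M\in L\}$.

\begin{prop}\label{prop:fun}
A library $L$ is safe iff $L^*$ is safe.  In this case $\Solve(L)$ and
$\Solve(L^*)$ are equivalent.
\end{prop}

\begin{proof}
Given an instance over $L$, replace each module $M$ by $M^*$, make every
noninput node its own source at $p_0$, and replace each input value $v$ by
$(v,0)$.  In a solution of the new instance the second case in the definition
of $f$ cannot occur.  So the first components form a solution of the given
instance.

Now take an instance over $L^*$.  From any node $z$, the arrows of the ports
$p_0$ lead either to an input or to a cycle of such arrows.  Choose one node
on each of these cycles, and let $\rho(z)$ be the input or the chosen node
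that is reached from~$z$.  Form an instance over $L$ whose nodes are the
inputs and the chosen nodes.  The inputs keep the first components of their
values.  A chosen node $z$ with module $M^*$ gets module $M$, and its source
at $p_i$ is $\rho(z[p_i])$.

Let $I$ be a solution of this instance.  Give each node $z$ of the original
instance the first component $I(\rho(z))$.  The equations for first
components hold, since $\rho(z)=\rho(z[p_0])$.  At a chosen node the first
case in the definition of $f$ applies, and we give it the second
component~$0$.  The inputs have their prescribed second components.  Those of
the remaining nodes can be computed from their equations, in the order of the
distance from $z$ to $\rho(z)$ along the ports~$p_0$.  The result is a
solution.  Both transformations take polynomial time.
\end{proof}

Propositions~\ref{prop:undec}, \ref{prop:tfnp} and~\ref{prop:fun} together
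give the following.

\begin{prop}\label{prop:six}
Safety is $\Pi^0_1$-complete for libraries of functional modules with
$|\Dom|=6$.  Every problem in {\rm TFNP} is equivalent to $\Solve(L)$ for some
safe library $L$ of this kind.
\end{prop}

In algebraic terms, no algorithm can tell, from finitely many operations on a
six-element set, whether every finite system of fixed-point equations built
from these operations and constants has a solution.

\section{Conclusion}

For a single causal theory with finite domains, multi-valued constants are a
notational convenience.  For a library of laws that must remain consistent
under arbitrary wiring, they add a great deal.  With two values, monotonicity
is the only possible reason for such a guarantee.  With three, the reason can
be the totality of any NP search problem, and no decidable condition captures
the guarantee.  The number three is optimal.  For functional modules we have
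shown that two values do not suffice and that six do; the cases of three,
four and five values are left open.

\end{document}
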